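# Nearest-Neighbor Radii at Almost Every Query under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiently fast strong mixing is known to preserve the order of magnitude of nearest-neighbor radii. We ask whether it preserves their distribution. For a stationary sequence in $\mathbb R^d$ that never repeats a value exactly, we show that it does at almost every query, with no assumption on joint densities. The $k$th radius asymptotically has its i.i.d. law for each fixed $k$ if $\sum\alpha_m/m<\infty$, and uniformly over $k=o(n)$ if $\sum\alpha_m<\infty$. In local dimension $s$, its $p$th moment has the i.i.d. asymptotics, constant included, if $\alpha_m=o(m^{-p/s})$. Counterexamples with uniform marginals show that none of these three rate conditions can be weakened.

## 1 Introduction

A nearest-neighbor method uses the data in a random ball around its query. The size of the radius governs convergence rates. Its distribution matters too, because density, entropy and dimension estimators are calibrated to it. For independent observations with density $f$, the volume of the $k$-NN ball at $x$, multiplied by $nf(x)$, is approximately $\mathrm{Gamma}(k,1)$ [2].

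Gao, Hou and Lin [10] studied this radius under strong mixing. For geometric mixing, $k\gtrsim\log n$ and local dimension $s$, they proved that its $p$th moment has order $(k/n)^{p/s}$. In their interpretation, the marginal law fixes the exponent and dependence affects the constants. This suggests a further question:

> *At a typical query, does dependence change the constants, or the law of the radius, at all?*

At a prescribed query it can, since visits to a small ball may cluster in time. The usual remedy is to assume a bound on joint densities. We show that mixing itself prevents clustering at almost every query, unless observations coincide exactly. The reason is that one mixing coefficient bounds the total clustering over any family of disjoint balls.

**Our contributions.** For stationary sequences without ties, we prove the following.

1. For *fixed $k$*, the radius asymptotically has its i.i.d. law at almost every query if $\sum\alpha_m/m<\infty$. The marginal law is arbitrary. When it has a density, the sample points themselves may also serve as queries.
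2. The comparison holds *uniformly over $k=o(n)$* if $\sum\alpha_m<\infty$. This follows from a non-asymptotic bound that is uniform in $n$ and $k$.
3. The *moments have the i.i.d. constant* for all $k=o(n)$, including $k=1$, if $\alpha_m=o(m^{-p/s})$.
4. Each rate condition is *necessary*. In particular, the threshold jumps from $\sum\alpha_m/m<\infty$ to $\sum\alpha_m<\infty$ as soon as $k\to\infty$, however slowly.

### 1.1 Related work

**Local statistics under dependence.** Local smoothers often have the same limit law for mixing and independent data [3, 6, 14, 18, 20]. The standard results combine a mixing rate with quantitative control of joint laws, typically bounded joint or conditional densities. Poisson limits for rare events similarly use an anti-clustering condition such as Leadbetter's $D'$ [13]. For nearest-neighbor distances, Young and Dunson [21] prove Poisson approximation under a polynomial $\psi$-type mixing condition. We replace such conditions by the absence of exact ties, at the cost of a null set of queries.

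**Visits to small sets.** Abadi and Saussol [1] prove exponential hitting laws for cylinders of any $\alpha$-mixing process, with a normalization that need not be the i.i.d. one. Poisson laws at typical centers are known for classes of non-uniformly hyperbolic systems [4, 5, 15]. The idea of using a maximal inequality to control short returns at typical points appears in Collet [5].

**Techniques.** We use the Hilbert-space covariance inequality of Dehling and Philipp [8]. Our doubling argument parallels Ibragimov's treatment of variances under $\sum_j\rho(2^j)<\infty$ [11]. The coefficient used for growing $k$ is a localized relative of the Dedecker–Rio criterion [7]. Poisson systems over infinite invariant measures, used in our first counterexample, are a familiar source of long memory in extremes [19].

## 2 Setup

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with marginal law $\mu$. Balls $B(x,r)$ are closed and Euclidean, and $\omega_d$ is the volume of the unit ball.

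**Strong mixing.** Write $\mathcal F_{\le0}=\sigma(X_i:i\le0)$ and $\mathcal F_{\ge m}=\sigma(X_i:i\ge m)$, and set
$$
\alpha_m=\sup\{|\mathrm P(E\cap F)-\mathrm P(E)\mathrm P(F)|:E\in\mathcal F_{\le0},\ F\in\mathcal F_{\ge m}\}.
$$

**Nearest-neighbor radii.** Let $N_n(B)=\sum_{i=1}^n\mathbf 1_B(X_i)$, and let $R_{n,k}(x)$ be the $k$th smallest of $\|X_1-x\|,\dots,\|X_n-x\|$. Thus $R_{n,k}(x)>r$ exactly when $N_n(B(x,r))<k$. Let $R^\circ_{n,k}(x)$ be the same radius for an i.i.d. sample from $\mu$. We compare the two in Kolmogorov distance:
$$
\Delta_{n,k}(x)=\sup_{r>0}\big|\mathrm P(R_{n,k}(x)\le r)-\mathrm P(R^\circ_{n,k}(x)\le r)\big|.
$$
If $\Delta_{n,k}(x)\to0$, every limit law of the i.i.d. radius carries over with the same centering and scaling.

**Assumption 1 (No ties).** $\mathrm P(X_m=X_0)=0$ for every $m\ge1$.

If also $\alpha_m\to0$, then $\mu$ has no atoms, because $\mathrm P(X_0=X_m=y)\to\mu(\{y\})^2$. The joint laws may be singular, and near-ties may become rare arbitrarily slowly.

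## 3 Main results

### 3.1 Distribution-free limit for fixed $k$

**Theorem 1.** *Suppose Assumption 1 holds and $\sum_m\alpha_m/m<\infty$. Then for $\mu$-almost every $x$, $\Delta_{n,k}(x)\to0$ for every fixed $k$.*

The rate $\alpha_m=O((\log m)^{-1-\eta})$ with $\eta>0$ is enough. If $\mu$ has a density $f$, the theorem gives $n\omega_df(x)R_{n,k}(x)^d\Rightarrow\mathrm{Gamma}(k,1)$ for $\mu$-almost every $x$.

**Remark 1 (The null set is needed).** Let $X_i=\min(U_i,2U_{i+1})$, with $U_i$ i.i.d. uniform on $[0,1]$. This sequence is $1$-dependent and has no ties. Yet $\mathrm P(nR_{n,1}(0)>t)\to e^{-t}$, whereas the i.i.d. limit is $e^{-3t/2}$.

**Remark 2 (Assumption 1 is needed).** Suppose $\mu$ has no atoms and $\theta(x)=\mathrm P(X_m=X_0\mid X_0=x)$ is positive on a set of positive measure. By differentiation of measures, at almost every such $x$, small balls $B=B(x,r)$ satisfy $\mathrm P(X_m\in B\mid X_0\in B)\ge\theta/2$. Considering the last visit to $B$ gives
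$$
\mathrm P(N_n(B)\ge1)\le(1-\theta/2)\,n\mu(B)+m\mu(B).
$$
Take $n=\lceil\theta/(2\mu(B))\rceil$ and let $r\to0$. The bound tends to a number strictly below the i.i.d. limit $1-e^{-\theta/2}$, so $\Delta_{n,1}(x)\not\to0$.

### 3.2 Non-asymptotic bound and growing $k$

For $\rho>0$, define the near-tie probabilities
$$
c_m(\rho)=\mathrm P(\|X_m-X_0\|\le2\rho),\qquad c_\infty(\rho)=(\mu\otimes\mu)\{(y,z):\|y-z\|\le2\rho\},
$$
and put
$$
\kappa(\rho)=c_\infty(\rho)+\sum_{m\ge1}\min\{\alpha_m,\ c_m(\rho)+c_\infty(\rho)\}.
$$

**Theorem 2 (Non-asymptotic comparison).** *For any stationary sequence, any $\rho>0$ and any $0<t\le1/2$, there is a set of queries of $\mu$-measure at least $1-C_d\,\kappa(\rho)/t$ on which*
$$
\sup_{1\le k\le n<\infty}\ \sup_{0<r\le\rho}\big|\mathrm P(R_{n,k}(x)\le r)-\mathrm P(R^\circ_{n,k}(x)\le r)\big|\le C\,t\log(1/t).\tag{1}
$$
*Here $C$ is absolute and $C_d$ depends only on $d$.*

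For example, suppose mixing is geometric and $c_m(\rho)\lesssim\rho^s$ uniformly in $1\le m\le\infty$. Then $\kappa(\rho)\lesssim\rho^s\log(1/\rho)$ for small $\rho$. At the $k$-NN scale, this is $(k/n)\log(n/k)$.

**Theorem 3 (All $k=o(n)$).** *Suppose Assumption 1 holds and $\sum_m\alpha_m<\infty$. Then for $\mu$-almost every $x$ and every sequence $k_n=o(n)$,*
$$
\max_{1\le k\le k_n}\Delta_{n,k}(x)\to0.
$$

In particular, if $\mu$ has a density, $k\to\infty$ and $k/n\to0$, then at almost every query
$$
\frac{n\mu(B(x,R_{n,k}(x)))-k}{\sqrt k}\Rightarrow N(0,1).
$$
No autocorrelation time appears in the variance.

### 3.3 Exact moments

**Assumption 2 (Local mass at $x$).** $\mu(B(x,r))/r^s\to c$ as $r\to0$, for some $c=c(x)\in(0,\infty)$.

This holds $\mu$-almost everywhere if $\mu$ has a density on an $s$-dimensional $C^1$ submanifold.

**Theorem 4 (Exact moment asymptotics).** *Let $p,s>0$. Suppose Assumption 1 holds, $\mu$ has compact support, and $\alpha_m=o(m^{-p/s})$. Then for $\mu$-almost every $x$ satisfying Assumption 2, and every sequence $1\le k=k_n=o(n)$,*
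$$
\mathrm E[R_{n,k}(x)^p]\sim\frac{\Gamma(k+p/s)}{\Gamma(k)}\,(cn)^{-p/s}.
$$

In this setting, the theorem identifies the constant in the moment bounds of [10]. It also removes the restriction $k\gtrsim\log n$ and replaces geometric mixing by a polynomial rate.

### 3.4 Sample points as queries

Let $R^{(i)}_{n,j}$ be the distance from $X_i$ to its $j$th nearest neighbor among the other $n-1$ observations. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

**Theorem 5.** *Assume the conditions of Theorem 1, and let $\mu$ have a density $f$. For every bounded continuous $\varphi:\mathbb R^k\to\mathbb R$,*
$$
\frac1n\sum_{i=1}^n\varphi\big((n^{1/d}R^{(i)}_{n,j})_{j\le k}\big)\ \xrightarrow{L^1}\ \int\bar\varphi\,d\mu,
\qquad
\bar\varphi(x)=\mathrm E\,\varphi\Big(\Big(\Big(\frac{\Gamma_j}{\omega_df(x)}\Big)^{1/d}\Big)_{j\le k}\Big).
$$

This is the limit known for independent samples [16].

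### 3.5 Matching counterexamples

**Theorem 6.** *Let $(a_m)$ be positive and nonincreasing. In each case below, there is a stationary sequence with uniform marginal on $[0,1]^d$ that satisfies Assumption 1, has $\alpha_m\le a_m$ for all $m\ge1$, and has the stated property.*

*(i) If $\sum a_m/m=\infty$, then $n^{1/d}R_{n,1}(x)\to\infty$ in probability for every $x$. Hence $\Delta_{n,k}(x)\to1$ for all fixed $k$ and $x\in[0,1]^d$. The conclusion of Theorem 5 also fails.*

*(ii) If $\sum a_m=\infty$, and $k_n\to\infty$ with $k_n=o(n)$ is prescribed, then $\liminf_n\Delta_{n,k_n}(x)\ge1/2$ for every $x\in(0,1)^d$.*

*(iii) If $p>0$ and $\limsup_m m^{p/d}a_m>0$, then $\limsup_n(\omega_dn)^{p/d}\,\mathrm E[R_{n,1}(x)^p]>\Gamma(1+p/d)$ for almost every $x\in[0,1]^d$.*

Together, the theorems say exactly which bounds $\alpha_m\le a_m$ guarantee i.i.d. behavior at almost every query in the absence of ties.

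| Quantity | Necessary and sufficient rate |
|---|---|
| Law of the radius, $k$ fixed | $\sum a_m/m<\infty$ |
| Law of the radius, any given $k_n\to\infty$ with $k_n=o(n)$ | $\sum a_m<\infty$ |
| $p$th moment for all $k=o(n)$, compactly supported density on $\mathbb R^d$ | $a_m=o(m^{-p/d})$ |

## 4 Discussions and limitations

**Other mixing conditions.** Under $\beta$-mixing, Theorems 1 and 5 need no rate at all (Remark 3). The logarithmic threshold therefore comes from the gap between $\alpha$- and $\beta$-mixing. The other two thresholds persist, because the examples in Theorem 6(ii) and (iii) satisfy $\beta_m\le2a_m$.

**Other local methods.** Suppose $\mu$ has a density, and let $K$ be a bounded kernel supported in the unit ball. Apply inequality (6) below to $\psi(y)=\exp\{iuK((y-x)/h)/\sqrt{nh^d}\}$. The characteristic functions of the normalized kernel density estimator, for dependent and for independent data, then differ by at most $4u^2\|K\|_\infty^2D(B(x,h))/h^d$. Under the conditions of Theorem 3, this tends to zero with $h$ at almost every query. The i.i.d. central limit theorem for this estimator therefore also transfers without joint densities.

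**Scope.** We assume stationarity and discard a null set, whereas [10] treats triangular arrays and prescribed queries. Our results do not imply theirs. Theorem 5 covers bounded functions only. Unbounded ones, such as the logarithm in entropy estimation, need additional integrability.

## Appendix A Proofs

We first bound the total dependence over disjoint balls, and then pass to almost every center. A *packing* is a finite family of pairwise disjoint balls. When a ball $B$ is understood, we write $\varepsilon=\mu(B)$ and $N_n=N_n(B)$. Queries are taken in $\operatorname{supp}\mu$. The concentration function of a real random variable $Z$ is $Q(Z,l)=\sup_y\mathrm P(y\le Z\le y+l)$.

**Lemma 1 (Dehling–Philipp [8]).** *Let $U_1,\dots,U_J$ be $\mathcal F_{\le0}$-measurable and $V_1,\dots,V_J$ be $\mathcal F_{\ge m}$-measurable real variables, with $\sum U_j^2\le A$ and $\sum V_j^2\le A$. Then $\sum_j|\mathrm{Cov}(U_j,V_j)|\le8A\alpha_m$.*

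*Proof.* We recall the derivation from Grothendieck's inequality. By changing signs and approximating, assume that the covariances are nonnegative and that the vectors $U,V$ are simple. Let them take the values $u_E,v_F$ on the cells $E,F$ of two finite partitions.

The matrix $c_{EF}=\mathrm P(E\cap F)-\mathrm P(E)\mathrm P(F)$ satisfies $|\sum c_{EF}s_Et_F|\le4\alpha_m$ whenever $|s_E|,|t_F|\le1$. The real Grothendieck constant is less than $2$, so $\sum c_{EF}\langle u_E,v_F\rangle\le8A\alpha_m$. ∎

**Lemma 2.** *Let $\Phi\ge0$ be a function of balls with $\sum_j\Phi(B_j)\le c$ for every packing with radii at most $\rho$. Then, outside a Borel set of $\mu$-measure at most $b_dc/t$,*
$$
\Phi(B(x,r))\le t\,\mu(B(x,r))\qquad\text{for all }0<r\le\rho.
$$
*Here $t>0$ is arbitrary and $b_d$ depends only on $d$.*

*Proof.* Choose a violating ball centered at each violating point. By Besicovitch's covering theorem [9, §1.5], these points are covered by $b_d$ countable subfamilies, each consisting of disjoint balls. Each subfamily has total measure at most $c/t$. ∎

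Consequently, if $\Phi_L$ satisfies the hypothesis with some $\rho_L>0$ and with $c_L\to0$, then
$$
\liminf_{L\to\infty}\ \limsup_{r\to0}\frac{\Phi_L(B(x,r))}{\mu(B(x,r))}=0\qquad\text{for }\mu\text{-almost every }x.\tag{2}
$$
Indeed, a point where the left side exceeds $t$ lies in the exceptional set of Lemma 2 for all large $L$.

### A.1 Proof of Theorem 1

**Lemma 3.** *Under the conditions of Theorem 1, the following holds for $\mu$-almost every $x$, along any sequence of pairs $(n,r)$ with $n\to\infty$ and $r\to0$. Let $B=B(x,r)$.*

*(a) If $n\varepsilon$ is bounded, then uniformly over measurable $\psi:\mathbb R^d\to[0,1]$ equal to $1$ off $B$,*
$$
\mathrm E\prod_{i=1}^n\psi(X_i)-\exp\Big(-n\int(1-\psi)\,d\mu\Big)\to0.
$$
*In particular, $N_n\Rightarrow\mathrm{Poisson}(\lambda)$ if $n\varepsilon\to\lambda<\infty$.*

*(b) If $n\varepsilon\to\infty$, then $N_n/(n\varepsilon)\to1$ in probability.*

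*Proof.* Put $h(n)=\mathrm P(N_n\ge1)$, and measure the rate of repeat visits by
$$
g(n)=\mathrm E(N_n-1)_+/n=\varepsilon-h(n)/n.
$$

*Step 1 (short lags).* Fix $m$. Over a packing with radii at most $1/L$, the probabilities $\mathrm P(X_0\in B,X_m\in B)$ sum to at most $c_m(1/L)$. This tends to $0$ by Assumption 1. By (2), at almost every $x$ these probabilities are $o(\varepsilon)$ as $r\to0$. Hence, for each fixed $b$,
$$
g(b)\le\sum_{m=1}^{b-1}\mathrm P(X_0\in B,X_m\in B)=o(\varepsilon).\tag{3}
$$

*Step 2 (doubling).* Let $b=2^i$ and $m_i=\lceil2^{i/2}\rceil$. Let $E$ and $F$ be the events that $B$ is visited during $[1,b]$ and during $(b+m_i,2b]$, respectively. Put $\gamma_i(B)=|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_F)|$. Then
$$
h(2b)\ge\mathrm P(E\cup F)\ge2h(b)-m_i\varepsilon-(b\varepsilon)^2-\gamma_i(B).
$$
Divide by $2b$ and sum over $L\le i<I$. This gives
$$
g(2^I)\le g(2^L)+4\cdot2^{-L/2}\varepsilon+2^I\varepsilon^2+\Phi_L(B),\qquad\Phi_L(B)=\sum_{i\ge L}2^{-i}\gamma_i(B).\tag{4}
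$$

A block of length $2^i$ visits at most $2^i$ balls of a packing. Lemma 1 therefore gives
$$
\sum_j\Phi_L(B_j)\le8\sum_{i\ge L}\alpha_{m_i}.
$$
The right side tends to $0$ by Cauchy condensation. Combining (2), (3) and (4), we find that at almost every $x$,
$$
g(b)=o(\varepsilon)\quad\text{whenever }r\to0,\ b\to\infty\text{ through powers of }2,\text{ and }b\varepsilon\to0.\tag{5}
$$

*Step 3 (proof of (a)).* Let $m=\lceil\sqrt n\rceil$, and choose a power of two $b$ within a factor $2$ of $n\max(\alpha_m^{1/2},n^{-1/4})$. Place $J=\lfloor n/(b+m)\rfloor$ blocks of length $b$ in $[1,n]$, separated by gaps of length $m$. Then $Jb/n\to1$, $b\varepsilon\to0$ and $J\alpha_m\to0$.

Deleting the factors outside the blocks changes the expectation by at most $(n-Jb)\varepsilon=o(1)$. Treating the blocks as independent changes it by at most $4J\alpha_m=o(1)$. Within one block,
$$
0\le\prod_{i\le b}\psi(X_i)-1+\sum_{i\le b}(1-\psi(X_i))\le(N_b-1)_+.
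$$
Write $u=\int(1-\psi)\,d\mu\le\varepsilon$. The expectation in (a) is thus $(1-bu)^J+O(ng(b))+o(1)$. By (5), this equals $e^{-nu}+o(1)$.

*Step 4 (proof of (b)).* Fix $M>0$ and let $n'=\lceil M/\varepsilon\rceil$. By (a),
$$
\mathrm E|N_{n'}-n'\varepsilon|=2\mathrm E(n'\varepsilon-N_{n'})_+\to\mathrm E|\mathrm{Poisson}(M)-M|\le\sqrt M.
$$
Splitting $[1,n]$ into blocks of length $n'$ and a remainder gives $\limsup\mathrm E|N_n/(n\varepsilon)-1|\le M^{-1/2}$. Let $M\to\infty$. ∎

To prove Theorem 1, fix $x$ as in Lemma 3 and take any radii $r_n$. After passing to a subsequence, $n\mu(B(x,r_n))\to\lambda\in[0,\infty]$.

If $\lambda<\infty$, then $r_n\to0$. Both $\mathrm P(R_{n,k}(x)>r_n)$ and its i.i.d. counterpart tend to $\mathrm P(\mathrm{Poisson}(\lambda)<k)$.

If $\lambda=\infty$, choose $r_n'\le r_n$ with $r_n'\to0$ and $n\mu(B(x,r_n'))\to\infty$. By (b) and monotonicity, $\mathrm P(R_{n,k}(x)>r_n)\to0$, as in the i.i.d. case. Since the radii were arbitrary, $\Delta_{n,k}(x)\to0$. ∎

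**Remark 3 ($\beta$-mixing).** Let $\beta_L$ be the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge L})$ and the product of its marginals. If $\beta_L\to0$, Step 2 can be replaced as follows. Let $F_b$ be the event that $B$ is visited during $[L,b]$. Then
$$
g(b)\le\sum_{m=1}^{L-1}\mathrm P(X_0\in B,X_m\in B)+b\varepsilon^2+\sup_{b'}\mathrm{Cov}(\mathbf 1_B(X_0),\mathbf 1_{F_{b'}})_+.
$$
Over a packing, the last terms sum to at most $\beta_L$, because the events $\{X_0\in B_j\}$ are disjoint. So (5) again follows from (2) and (3).

### A.2 Proof of Theorem 2

*Step 1 (a local mixing coefficient).* Let $D_m(B)$ be the supremum of $|\mathrm{Cov}(U,V)|$ over real $\mathcal F_{\le0}$-measurable $U$ and $\mathcal F_{\ge m}$-measurable $V$ with $|U|\le\mathbf 1_B(X_0)$ and $|V|\le\mathbf 1_B(X_m)$. Put $D(B)=\sum_{m\ge1}D_m(B)$.

Consider a packing with radii at most $\rho$. Lemma 1 with $A=1$ gives $\sum_jD_m(B_j)\le8\alpha_m$. Also $D_m(B)\le\mathrm P(X_0\in B,X_m\in B)+\mu(B)^2$, so the same sum is at most $c_m(\rho)+c_\infty(\rho)$.

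Lemma 2 thus applies to $\Phi(B)=\mu(B)^2+D(B)$ with $c=8\kappa(\rho)$. Outside a set of measure $8b_d\kappa(\rho)/t$, every ball $B=B(x,r)$ with $r\le\rho$ satisfies
$$
\varepsilon\le t\le1/2,\qquad D(B)\le t\varepsilon.
$$
It remains to compare $N_n$ with $Z\sim\mathrm{Bin}(n,\varepsilon)$ for such a ball.

*Step 2 (characteristic functions).* Let $\psi$ be a complex function with $|\psi|\le1$ and $\psi=1$ off $B$. Put $\theta=\|\psi-1\|_\infty$, $w=\int\psi\,d\mu$ and $\Pi_n=\prod_{i=1}^n\psi(X_i)$. Telescoping $\Pi_{n-1}-1$ gives, with covariance extended bilinearly,
$$
\mathrm E\Pi_n-w\,\mathrm E\Pi_{n-1}=\sum_{i=1}^{n-1}\mathrm{Cov}\big(\Pi_{i-1}(\psi(X_i)-1),\ \psi(X_n)-1\big).
$$
After separating real and imaginary parts, the $i$th term has modulus at most $4\theta^2D_{n-i}(B)$. Iterating in $n$ yields
$$
|\mathrm E\Pi_n-w^n|\le4\theta^2D(B)\sum_{j=0}^{n-1}|w|^j.\tag{6}
$$

Now take $\psi=e^{iu}$ on $B$. Then $\theta\le|u|$ and $|w|^2=1-\varepsilon(1-\varepsilon)\theta^2$, so $1-|w|\ge\varepsilon\theta^2/4$. With $\lambda=n\varepsilon$, inequality (6) gives
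$$
|\mathrm Ee^{iuN_n}-\mathrm Ee^{iuZ}|\le16t\min(\lambda u^2,1).
$$
Consequently,
$$
I(T):=\int_0^T|\mathrm Ee^{iuN_n}-\mathrm Ee^{iuZ}|\,\frac{du}u\le16t\big(1+\log_+(T\sqrt\lambda)\big).
$$

*Step 3 (inversion).* Let $e_j=\mathrm P(N_n\le j)-\mathrm P(Z\le j)$. Then
$$
(1-e^{iu})\sum_je_je^{iju}=\mathrm Ee^{iuN_n}-\mathrm Ee^{iuZ}.
$$
Fourier inversion gives $\sup_j|e_j|\le I(\pi)/2$. This proves (1) when $\lambda\le t^{-2}$.

For $\lambda>t^{-2}$, use the smoothing inequality [17, Ch. V]
$$
\sup_j|e_j|\le C\big(I(T)+Q(Z,1/T)\big),\qquad T>0,
$$
with $T=1/(t\sqrt\lambda)$. Since $\varepsilon\le1/2$, every atom of $Z$ has mass at most $C/\sqrt\lambda$. Hence $Q(Z,1/T)\le C(t\sqrt\lambda+1)/\sqrt\lambda\le2Ct$, and (1) follows. ∎

### A.3 Proof of Theorem 3

By Assumption 1, the absence of atoms and dominated convergence, $\kappa(\rho)\to0$ as $\rho\to0$. Let $e(x,\rho)$ be the left side of (1). It is monotone in $\rho$, so Theorem 2 implies $e(x,\rho)\to0$ for almost every $x$. Step 1 of A.2 likewise shows that $D(B(x,r))/\mu(B(x,r))\to0$ almost everywhere.

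For $r>\rho$, both $\mathrm P(R_{n,k}(x)>r)$ and $\mathrm P(R^\circ_{n,k}(x)>r)$ are at most $e(x,\rho)+\mathrm P(R^\circ_{n,k}(x)>\rho)$. Therefore
$$
\max_{k\le k_n}\Delta_{n,k}(x)\le e(x,\rho)+\mathrm P\big(\mathrm{Bin}(n,\mu(B(x,\rho)))<k_n\big).
$$
Let $n\to\infty$ and then $\rho\to0$. ∎

### A.4 Proof of Theorem 4

Fix $x$ satisfying Lemma 3 and Assumption 2. Constants in this proof may depend on $x$, $p$, $s$ and the process. Put $q=p/s$ and $W_n=cnR_{n,k}(x)^s/k$.

By passing to subsequences, assume that $k$ is constant or tends to infinity. Lemma 3 gives $W_n\Rightarrow\Gamma_k/k$ in the first case and $W_n\to1$ in probability in the second. Also $\mathrm E(\Gamma_k/k)^q=\Gamma(k+q)/(k^q\Gamma(k))$, which tends to $1$ as $k\to\infty$. It therefore suffices to show that $W_n^q$ is uniformly integrable.

*Step 1 (empty balls).* Let $v(n)=\mathrm P(N_n(B(x,r))=0)$ and $\eta=3^{-q-1}$. Choose $M$ with $e^{-M}<\eta$, and put $n_0=\lceil M/\varepsilon\rceil$. By Lemma 3(a), $v(n_0)\le\eta$ for all sufficiently small $r$. For $n\ge3n_0$, considering the first and last thirds of $[1,n]$ gives
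$$
v(n)\le v(\lfloor n/3\rfloor)^2+\alpha_{\lfloor n/3\rfloor}\le\eta\,v(\lfloor n/3\rfloor)+\alpha_{\lfloor n/3\rfloor}.
$$
Iterate this $\lfloor\log_3(n/n_0)\rfloor$ times and use $n_0\le Cr^{-s}$. We obtain
$$
v(n)\le C(nr^s)^{-q-1}+\zeta(n),\qquad\zeta(n)=\sum_{i\ge1:\,3^i\le n}\eta^{i-1}\alpha_{\lfloor n/3^i\rfloor}.\tag{7}
$$
After enlarging $C$, this also holds for $n<3n_0$. By monotonicity in $r$, it extends to all radii up to the diameter of the support.

The $i$th term of $n^q\zeta(n)$ tends to zero and is at most $C3^{-i}$. Hence $\zeta(n)=o(n^{-q})$.

*Step 2 (integration).* Take $2k$ disjoint blocks of length $n'=\lfloor n/(2k)\rfloor$. If $N_n<k$, more than $k$ of them miss the ball. Markov's inequality gives $\mathrm P(N_n<k)\le2v(n')$. By (7),
$$
\mathrm P(W_n>t)\le Ct^{-q-1}+2\zeta(n').
$$
Compact support gives $W_n\le Cn'$. Since $n'\to\infty$, integration yields
$$
\mathrm E(W_n^q-t_0^q)_+\le C/t_0+C(n')^q\zeta(n')=C/t_0+o(1).
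$$
This proves uniform integrability. ∎

### A.5 Proof of Theorem 5

Let $\Xi_{n,x}=\{n^{1/d}(X_i-x):i\le n\}$. For almost every $x$ with $f(x)>0$, Lemma 3(a) and Lebesgue differentiation give convergence of Laplace functionals. Thus $\Xi_{n,x}\Rightarrow\mathcal P_x$, a homogeneous Poisson process of intensity $f(x)$.

Fix $M>0$. For a configuration $\xi$, define
$$
H(\xi)=\frac1{\omega_dM^d}\sum_{y\in\xi\cap B(0,M)}\varphi(\text{distances from }y\text{ to its }k\text{ nearest other points of }\xi).
$$
By Fubini's theorem, the average in Theorem 5 equals $\int H(\Xi_{n,x})\,dx$.

We have $|H(\Xi_{n,x})|\le\|\varphi\|_\infty Z_n(x)$, where $Z_n(x)=N_n(B(x,Mn^{-1/d}))/(\omega_dM^d)$. Moreover, $\mathrm EZ_n\to f$ almost everywhere and in $L^1(dx)$. For almost every $x$ with $f(x)>0$, the variables $Z_n(x)$ converge in law and their means converge to the mean of the limit. They are therefore uniformly integrable.

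Since $H$ is almost surely continuous at $\mathcal P_x$,
$$
\mathrm E|H(\Xi_{n,x})-f(x)\bar\varphi(x)|\to e_M(x):=\mathrm E|H(\mathcal P_x)-f(x)\bar\varphi(x)|.
$$
Where $f=0$, the same holds almost everywhere with $f\bar\varphi=e_M=0$. The left side is bounded by $\|\varphi\|_\infty(\mathrm EZ_n+f)$. By generalized dominated convergence, the limit superior of the $L^1$ error in Theorem 5 is at most $\int e_M\,dx$.

Finally, the Mecke formula and the mean ergodic theorem for Poisson processes give $e_M(x)\to0$ as $M\to\infty$. Since $e_M\le2\|\varphi\|_\infty f$, the integral tends to zero. ∎

### A.6 Proof of Theorem 6(i)

Throughout A.6 and A.7 we may assume $a_1\le1/2$, by scaling the sequence down. Here we construct a process that reuses each location along a very sparse set of times.

*Step 1 (gaps).* For $j\ge0$, put $\delta_j=a_{4^{j+1}}/64$. By condensation, $\sum\delta_j=\infty$. Let $(\xi^j_i)_{i\in\mathbb Z}$, $j\ge0$, be independent stationary Markov chains on $\{0,1\}$, with transition probabilities $\mathrm P(0\to1)=\delta_j$ and $\mathrm P(1\to1)=0$.

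We assign levels to the integers recursively, starting from $Z_0=\mathbb Z$. Number the elements of $Z_j$ in increasing order, giving the number $1$ to its least positive element. An element numbered $i$ receives level $j$ if $\xi_i^j=1$. The remaining elements form $Z_{j+1}$.

Let $J_i$ be the level of $i$. Each chain is stationary and reversible, so the law of each marking does not depend on the origin or direction of the numbering. Hence $(J_i)$ is stationary and reversible. Moreover, $J_1=\min\{j:\xi_1^j=1\}$ is almost surely finite.

Given the levels, draw $G_i$ independently and uniformly from the integers in $[4^{J_i},2\cdot4^{J_i})$. These gaps have two properties.

**(P1)** A run of consecutive gaps with levels below $j$ has total length less than $4^j$.

Indeed, any two gaps of level $j$ are separated by a gap of higher level. A run with levels at most $j$ therefore contains at most one gap of level $j$. By induction, its length is less than $4^j+2\cdot4^j+4^j=4^{j+1}$.

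**(P2)** For every integer $g\in[4^j,2\cdot4^j)$,
$$
\mathrm P(G_i=g\mid G_{<i})\le\frac{4\delta_j}g\,\mathrm P(J_i>j\mid G_{<i}).
$$

It suffices to take $i=1$. The levels $J_{\le0}$ are functions of the variables $\xi_l^j$ with $l\le0$. Given those variables, the $\xi^j_1$ are independent, and $\xi_1^j=1$ has probability at most $\delta_j$. So the conditional probability of $J_1=j$ is at most $2\delta_j$ times that of $J_1>j$. Now use $4^{-j}\le2/g$.

*Step 2 (an invariant measure on sets of times).* Define a $\sigma$-finite measure $\nu$ on subsets $S\subset\mathbb Z$ that are unbounded in both directions. Its restriction to $\{t\in S\}$ is the law of the set containing $t$ with gaps $G_1,G_2,\dots$ to the right and $G_0,G_{-1},\dots$ to the left. These restrictions are consistent by stationarity. The measure is invariant under translations and, by reversibility, under reflections.

Fix $m\ge1$, and put $S_-=S\cap(-\infty,0]$ and $S_+=S\cap[m,\infty)$. We claim that
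$$
\Big|\int F(S_-)F'(S_+)\,d\nu\Big|\le a_m\|F(S_-)\|_{L^2(\nu)}\|F'(S_+)\|_{L^2(\nu)}.\tag{8}
$$

We use the Schur test. Let $A_-=m-\max S_-$, $A_+=\min S_+$ and $W=(A_-/A_+)^{1/2}$. By Cauchy–Schwarz, the left side of (8) is at most
$$
\Big(\int F^2\,W\,d\nu\Big)^{1/2}\Big(\int (F')^2\,W^{-1}\,d\nu\Big)^{1/2}.
$$
The reflection $t\mapsto m-t$ exchanges $A_-$ and $A_+$. It therefore suffices to show that the conditional mean of $W$ given $S_-$ is at most $a_m$.

Suppose $\max S_-=-z$. The gaps following $-z$ have the law of $G_1,G_2,\dots$ conditioned on $G_{\le0}$ and on $G_1>z$. Let $j_0=\lfloor\log_4m\rfloor$, and let $I\ge1$ be the first index with $J_I\ge j_0$. Then $G_I\ge G_1>z$ and $G_I>m/4$. By (P1), this gap starts before time $m$. Hence $A_+\ge G_I-z$.

For a value $g>z$ of level $j\ge j_0$, property (P2) gives
$$
\mathrm P(I=i,\ G_i=g,\ G_1>z\mid G_{\le0})\le\frac{4\delta_{j_0}}g\,\mathrm P(I=i,\ G_1>z\mid G_{\le0}).
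$$
For $i\ge2$, this follows by conditioning on $G_{<i}$. For $i=1$, it follows because $J_1>j$ implies $I=1$ and $G_1>z$. Summing over $i$ shows that $G_I=g$ has conditional probability at most $4\delta_{j_0}/g$ given $S_-$.

Write $t=g-z\ge1$, so that $A_-+t=m+g\le5g$. The conditional mean of $W$ is then at most
$$
\sum_{t\ge1}\frac{20\delta_{j_0}}{A_-+t}\Big(\frac{A_-}t\Big)^{1/2}
\le20\delta_{j_0}\int_0^\infty\frac{dy}{(1+y)\sqrt y}=20\pi\delta_{j_0}\le a_m.
$$
This proves (8).

*Step 3 (the process and its mixing rate).* Let $\mathcal P$ be a Poisson process of triples $(S,y,u)$ with intensity $\nu\otimes\mathrm{Leb}_{(0,\infty)}\otimes\mathrm{Leb}_{[0,1]^d}$. For each $t$, the labels $y$ of the triples with $t\in S$ form a unit-rate Poisson process. Call the triple with the smallest such label the *owner* of $t$. Set
$$
X_t=u(\text{owner of }t)+V_t\pmod1.
$$
Here the $V_t$ are i.i.d. and independent of $\mathcal P$, with an atomless law chosen in Step 4. The sequence is stationary, has uniform marginal and has no ties.

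We use the Fock space identity [12]. For square-integrable functionals $F,F'$ of a Poisson process,
$$
\mathrm{Cov}(F,F')=\sum_{l\ge1}\frac{\langle f_l,f_l'\rangle}{l!}.
$$
Here $f_l,f_l'$ are their expected $l$-fold add-one-point differences, and the inner product is taken with respect to the $l$th power of the intensity.

Let $H_\pm$ be the subspaces of $L^2$ of the intensity consisting of functions of $(S_\pm,y,u)$. By (8) and Cauchy–Schwarz in $(y,u)$, the orthogonal projection from $H_-$ to $H_+$ has norm at most $a_m$. Suppose $F$ depends on the sets only through $S_-$, and $F'$ only through $S_+$. Then $f_l\in H_-^{\otimes l}$ and $f_l'\in H_+^{\otimes l}$, so $|\langle f_l,f_l'\rangle|\le a_m^l\|f_l\|\|f_l'\|$. It follows that
$$
|\mathrm{Cov}(F,F')|\le a_m\sqrt{\mathrm{Var}F\,\mathrm{Var}F'}.
$$

Events $E\in\mathcal F_{\le0}$ and $E'\in\mathcal F_{\ge m}$ are conditionally independent given $\mathcal P$. Taking $F=\mathrm P(E\mid\mathcal P)$ and $F'=\mathrm P(E'\mid\mathcal P)$ gives $\alpha_m\le a_m$.

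*Step 4 (the radii).* Let $K_n$ be the number of distinct owners of $1,\dots,n$. Decomposing by the first point of $S$ in $[1,n]$ gives
$$
\nu(S\cap[1,n]\ne\varnothing)=\mathrm E\min(G_0,n)=o(n).
$$
Separating labels below and above a level $y_0$, we get $\mathrm EK_n\le y_0\,\mathrm E\min(G_0,n)+ne^{-y_0}$. Since $y_0$ is arbitrary, $\mathrm EK_n=o(n)$.

Choose $j(n)\to\infty$ with $2^{j(n)}\mathrm EK_n=o(n)$. Then choose $w_j>0$ with $w_{j+1}\le w_j/3$ and $w_{j(n)}\le n^{-2}$ for all $n$. Let the first coordinate of $V_t$ be $\sum_jb_{t,j}w_j$, where the $b_{t,j}$ are independent fair bits, and let the other coordinates be zero. This law is atomless, and its support is covered by $2^{j(n)}$ segments of length $n^{-2}$.

Given the sets and labels, each owner's location $u$ is uniform. Hence, for every $M$ and $x$,
$$
\mathrm P(R_{n,1}(x)\le Mn^{-1/d})\le2^{j(n)}\,\mathrm EK_n\cdot\frac{\omega_d(M+1)^d}n\to0.
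$$
Since $n^{1/d}R^\circ_{n,k}(x)$ is tight for $x\in[0,1]^d$, we obtain $\Delta_{n,k}(x)\to1$.

Finally, the sample is covered by $o_{\mathrm P}(n)$ segments of length at most $n^{-2}$. All but $o_{\mathrm P}(n)$ sample points therefore have $k$ neighbors within distance $n^{-2}$. The average in Theorem 5 thus tends to $\varphi(0,\dots,0)$. ∎

### A.7 Proof of Theorem 6(ii) and (iii)

*A common construction.* Let $\ell_i$ be i.i.d. positive integers with $\mathrm E\ell<\infty$ and $\mathrm P(\ell=1)>0$. Independently, let $U_i,V_i$ be i.i.d. uniform on $[0,1]^d$. For a positive function $w$, define
$$
\sigma(t)=\min\{i\le t:i+\ell_i>t\},\qquad X_t=U_{\sigma(t)}+w(\ell_{\sigma(t)})V_t\pmod1.
$$
The minimum exists by Borel–Cantelli. The sequence is stationary, has uniform marginal and has no ties.

Unless $i+\ell_i>m$ for some $i\le0$, the sequence $(X_t)_{t\ge m}$ agrees with the one constructed from positive indices alone. The latter is independent of the past. A union bound therefore gives
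$$
\alpha_m\le\mathrm E(\ell-m)_+,\qquad\beta_m\le2\,\mathrm E(\ell-m)_+.\tag{9}
$$

The event $\sigma(i)=i$ is independent of $\ell_i$ and has probability $\pi_0=\prod_{m\ge1}\mathrm P(\ell\le m)>0$. On this event, $\sigma(t)=i$ exactly for $i\le t<i+\ell_i$.

*Proof of (ii).* We may assume $a_m\to0$, since otherwise we can replace $a_m$ by a small multiple of $1/m$. Put
$$
\mathrm P(\ell=2^j)=2^{-j}(a_{2^j}-a_{2^{j+1}}),\qquad j\ge1,
$$
with the remaining mass at $1$. Then $\mathrm E(\ell-m)_+\le a_m$. By Tonelli's theorem and condensation,
$$
\mathrm E\ell^2\ge\tfrac12\sum_{j\ge1}2^ja_{2^j}=\infty.
$$

Choose disjoint finite sets $\Lambda_j$ with $\mathrm E[\ell^2;\ell\in\Lambda_j]\ge j$. Let $\mathcal I_{n,j}$ be the set of indices $i$ with $\sigma(i)=i$, $\ell_i\in\Lambda_j$ and $1\le i\le n+1-\ell_i$. Put $T_{n,j}=\sum_{i\in\mathcal I_{n,j}}\ell_i^2$. By the ergodic theorem and $k_n\to\infty$, there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$,
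$$
\max\Lambda_j\le\sqrt{k_n},\qquad\mathrm P(T_{n,j}<\pi_0jn/2)\le1/j.
$$
Set $w=n_{j+1}^{-2}$ on $\Lambda_j$, and $w=1$ off these sets.

Fix $x\in(0,1)^d$ and $M\ge1$. Take $n$ large, with $n_j\le n<n_{j+1}$, and write $k=k_n$. Define radii $r_\pm$ and masses $\varepsilon_\pm=\omega_dr_\pm^d$ by $n\varepsilon_\pm=k\pm M\sqrt k$. Chebyshev's inequality gives
$$
\mathrm P(r_-<R^\circ_{n,k}(x)\le r_+)\ge1-3/M^2.\tag{10}
$$

Given all the $\ell_i$, the count $N=N_n(B(x,r_-))$ is a sum of independent contributions $\xi_i$, one for each value $i$ of $\sigma$. For $i\in\mathcal I_{n,j}$, the perturbations $w(\ell_i)V_t$ have norm at most $r_-/2$. Thus, conditionally,
$$
\mathrm P(\xi_i=\ell_i)\ge2^{-d}\varepsilon_-,\qquad\mathrm P(\xi_i=0)\ge1-2^d\varepsilon_-.
$$
It follows that $1-Q(\xi_i,\ell_i/2)\ge2^{-d}\varepsilon_-$.

The Kolmogorov–Rogozin inequality [17, Ch. III] states that, for independent $\xi_i$ and $0<l_i\le l$,
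$$
Q\Big(\sum\xi_i,\,l\Big)\le Cl\Big(\sum l_i^2\big(1-Q(\xi_i,l_i)\big)\Big)^{-1/2}.
$$
Apply it conditionally to the indices in $\mathcal I_{n,j}$, with $l_i=\ell_i/2$ and $l=M^2\sqrt k$. The remaining independent summands cannot increase $Q$. For a constant $C'$ independent of $n$, we obtain
$$
\mathrm P(k-M^2\sqrt k\le N<k)\le\frac1j+\frac{C'M^2}{\sqrt j}\to0.
$$

If $r_-<R_{n,k}(x)\le r_+$, then either this event occurs or the annulus between the two radii contains more than $M^2\sqrt k$ sample points. By Markov's inequality, the latter has probability at most $2/M$. Comparing with (10) gives
$$
2\liminf_n\Delta_{n,k_n}(x)\ge1-3/M^2-2/M.
$$
Let $M\to\infty$. ∎

*Proof of (iii).* Put $q=p/d$. Choose integers $L_j\ge2$ with $L_{j+1}\ge2L_j$ and $\inf_jL_j^qa_{L_j}>0$. Let $\mathrm P(\ell=L_j)=c_0L_j^{-q-1}$, with the remaining mass at $1$, and take $w\equiv1/8$. For small $c_0$, inequality (9) gives $\alpha_m\le\min(a_m,m^{-q})$. By Theorem 1, $W_n=\omega_dnR_{n,1}(x)^d$ converges to a standard exponential variable for almost every $x\in[0,1]^d$.

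Take $n=\lfloor L_j/2\rfloor$. The events $\{\sigma(i)=i,\ \ell_i=L_j\}$, for $-n<i\le0$, are disjoint and have total probability $n\pi_0c_0L_j^{-q-1}$. On each of them, the first coordinates of $X_1,\dots,X_n$ lie in one uniformly placed arc of length $1/8$. This arc stays at distance at least $1/8$ from the first coordinate of $x$ with probability at least $5/8$. Hence $\mathrm P(R_{n,1}(x)\ge1/8)\ge c_1n^{-q}$ for some $c_1>0$.

For each fixed $t$ and all large $n$ in this subsequence,
$$
\mathrm EW_n^q\ge\mathrm E\min(W_n^q,t)+\big(8^{-p}\omega_d^qn^q-t\big)c_1n^{-q}.
$$
Letting $j\to\infty$ and then $t\to\infty$ gives
$$
\limsup_n\mathrm EW_n^q\ge\Gamma(1+q)+c_18^{-p}\omega_d^q>\Gamma(1+q).\qquad∎
$$
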